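# A Short Proof of the Uniform RIP Bound for Weighted $\ell_p$-Minimization with Partial Support Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the uniform restricted isometry property (RIP) condition of Ge, Chen and Ng for exact recovery of $k$-sparse signals by weighted $\ell_p$-minimization, $0<p\le 1$. Their condition involves the constants $\delta_{tk}$ and $\delta_{2(t-d)k}$, where $t>d$ and $d\ge1$ depends on the support estimate. The proof combines one inner-product form of the RIP, an elementary rounding argument and the inequality of arithmetic and geometric means. It also shows that $\delta_{2(t-d)k}$ can be replaced by any upper bound for $\delta_2$, and that $tk$ need not be an integer. This yields a single condition on $\delta_{tk}$ for every $t>d$. In the unweighted case with $t\ge 4/(2+p)$, that condition cannot be improved uniformly in $k$.

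**AMS subject classifications:** 94A12, 94A15

**Key words:** Compressed sensing, weighted $\ell_p$-minimization, restricted isometry property, pipage rounding.

## 1 Introduction

Compressed sensing seeks to reconstruct a sparse vector $x\in\mathbb R^n$ from data
$$y=Ax+e,$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. Suppose that an estimate $\tilde T\subseteq[n]=\{1,\dots,n\}$ of the support is available. Fix $0<p\le1$ and $\omega\in[0,1]$, and set $w_i=\omega$ on $\tilde T$ and $w_i=1$ elsewhere. Weighted $\ell_p$-minimization is the problem
$$\min_{z\in\mathbb R^n}\ \|z\|_{p,w}^p:=\sum_{i=1}^n w_i|z_i|^p\qquad\text{s.t.}\quad Az-y\in\mathcal B, \tag{1.1}$$
with $\mathcal B=\{0\}$ in the absence of noise. Recovery guarantees for (1.1) are commonly expressed through the following constants [3].

**Definition 1.1.** For $r>0$, the restricted isometry constant $\delta_r$ of $A$ is the least nonnegative number such that
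$$(1-\delta_r)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_r)\|z\|_2^2$$
for every $z$ with at most $\lceil r\rceil$ nonzero entries.

Throughout, $k$ is a positive integer and $T\subseteq [n]$ is the set being estimated, with $|T|\le k$. Write $|\tilde T|=\rho k$ and $|\tilde T\cap T|=\alpha\rho k$ with $0\le\alpha\le1$, and put
$$d=\begin{cases}1,&\omega=1,\\ 1+\max\{0,1-2\alpha\}\rho,&\omega<1,\end{cases}\qquad \chi=\omega+(1-\omega)(1+\rho-2\alpha\rho)^{\frac{2-p}{2}} .$$
Note that $dk$ is an integer.

For $p=\omega=1$, Cai and Zhang [2] proved that $\delta_{tk}<\sqrt{(t-1)/t}$ suffices for $t>1$ and is sharp for $t\ge4/3$. The unweighted problem with $p<1$ was treated by Zhang and Li [16] for $t=2$, by Chen and Wan [4] for $1<t\le2$, and by Wan [14] for all $t>1$. Weighted problems were studied in [5, 9, 10, 12]. Ge, Chen and Ng [11, Theorem 3.1] then obtained a condition on $\delta_{tk}$ and $\delta_{2(t-d)k}$ that covers all $0<p\le 1$ and all $t>d$ with $tk$ an integer. Its unweighted case is Wan's theorem [14, Theorem 1].

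The proof in [11] follows the method of [2], which is still used in recent work on $p=1$ such as [17]. The tail of the error is written as a convex combination of sparse vectors [2, 15, 16], and a second moment of this combination is estimated by interpolation. Three families of RIP inequalities are then inserted into a quadratic identity with two free parameters. Finally, the discriminant of the resulting quadratic is minimized over the size of the tail.

This paper replaces those steps with a direct argument. We write one RIP inequality as the nonnegativity of a quadratic function at the $0/1$ points of a polytope. The function is concave in every direction with at most two nonzero coordinates, so it is nonnegative on the whole polytope. Evaluating it at one point and applying the arithmetic–geometric mean inequality gives the condition of [11] exactly. Because the concavity involves only two coordinates, $\delta_2$ can take the place of $\delta_{2(t-d)k}$.

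Several ingredients are borrowed. The threshold separating head from tail comes from [2]. The coordinates $|h_i|^p$ of our evaluation point reflect the $\ell_p$ decomposition of [16]. Our parameter $\tau$ is a rescaling of the parameter $c$ in [11, (4.27)]. The rounding lemma is the pipage argument of Ageev and Sviridenko [1]; see also [13], and [7] for the related pivotal sampling method. What is new here, as far as we know, is the function (4.6) and the use of pairwise concavity in an RIP argument.

Section 2 proves three elementary lemmas. The results are stated in Section 3 and proved in Section 4, and Section 5 concludes. The entire proof of the main theorem is contained in Sections 2, 4.1 and 4.2, and it relies on no cited result.

## 2 Preliminaries

Let $z_S$ denote the vector equal to $z$ on $S$ and to zero elsewhere. Put
$$G=A^{\mathsf T}A-I .$$
Since $m<n$, we have $G\neq0$ and hence $\delta_2>0$. (For general $m$, $\delta_2=0$ means $A^{\mathsf T}A=I$, and exact recovery is trivial.)

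The first lemma is the standard bilinear form of the RIP; see [8, Chapter 6].

**Lemma 2.1.** *If $u$ and $v$ are supported in a common set of at most $\lceil r\rceil$ indices, then $|\langle u,Gv\rangle|\le\delta_r\|u\|_2\|v\|_2$.*

*Proof.* The corresponding principal submatrix of $G$ is symmetric, with eigenvalues in $[-\delta_r,\delta_r]$. ∎

The second lemma is the rounding principle.

**Lemma 2.2.** *Let $J$ be a finite set, let $L\ge0$ be an integer, and let $P=\{\xi\in[0,1]^J:\sum_i\xi_i\le L\}$. Suppose that $F:\mathbb R^J\to\mathbb R$ is continuous and is concave on every line whose direction has at most two nonzero entries. Then $F$ attains its minimum over $P$ at a $0/1$ vector.*

*Proof.* Choose a minimizer $\xi$ with the fewest coordinates in $(0,1)$. If there are two such coordinates $i,j$, let $v=e_i-e_j$. If there is exactly one, $i$, let $v=e_i$. The line $\xi+\mathbb Rv$ meets the cube in a segment whose endpoints have fewer fractional coordinates than $\xi$. This segment lies in $P$: in the first case the coordinate sum is constant, and in the second the other coordinates sum to an integer less than $L$. By concavity one endpoint is also a minimizer, a contradiction. ∎

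The third lemma is the usual cone constraint [9, 12].

**Lemma 2.3.** *Suppose that $\|x+h\|_{p,w}\le\|x\|_{p,w}$, and let $S$ index the $\min\{dk,n\}$ entries of $h$ of largest magnitude. Then*
$$\|h_{S^c}\|_p^p\le\chi k^{1-\frac p2}\|h_S\|_2^p+2\|x_{T^c}\|_{p,w}^p. \tag{2.1}$$

*Proof.* Use $|x_i+h_i|^p\ge|x_i|^p-|h_i|^p$ on $T$ and $|x_i+h_i|^p\ge|h_i|^p-|x_i|^p$ on $T^c$. This gives $\|h_{T^c}\|_{p,w}^p\le\|h_T\|_{p,w}^p+2\|x_{T^c}\|_{p,w}^p$. Adding $(1-\omega)\|h_{\tilde T\setminus T}\|_p^p$ to both sides, we get
$$\|h_{T^c}\|_p^p\le\omega\|h_T\|_p^p+(1-\omega)\|h_{T\triangle\tilde T}\|_p^p+2\|x_{T^c}\|_{p,w}^p .$$
The left side is at least $\|h_{S^c}\|_p^p$. By Hölder's inequality, $\|h_U\|_p^p\le|U|^{1-p/2}\|h_S\|_2^p$ whenever $|U|\le dk$. Apply this to $T$, which has at most $k$ elements, and, if $\omega<1$, to $T\triangle\tilde T$, which has at most $(1+\rho-2\alpha\rho)k\le dk$ elements. ∎

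## 3 Main results

### 3.1 Noiseless case

**Theorem 3.1.** *Let $y=Ax$, where $x$ is $k$-sparse with support $T$. Let $0<p\le1$ and $t>d$. Take any numbers $\delta\ge\delta_{tk}$ and $\gamma\ge\delta_2$, and set $R=\sqrt{p^2\gamma^2+4(1-p)\delta^2}$. If*
$$1-\delta^2-p\chi^{\frac2p}\big(2(t-d)\big)^{-\frac{2-p}{p}}\left(\frac{R+(2-p)\gamma}{1+\gamma}\right)^{\frac{2-2p}{p}}\big(2\delta^2-p\gamma^2+\gamma R\big)>0, \tag{3.1}$$
*then $x$ is the unique solution of (1.1) with $\mathcal B=\{0\}$.*

The proof is given in Section 4.2. If $tk$ is an integer, then $(t-d)k$ is a positive integer, so $\delta_{2(t-d)k}\ge\delta_2$. The main theorem of Ge, Chen and Ng is therefore a special case.

**Corollary 3.1** ([11, Theorem 3.1]). *Let $x,y,p,t$ be as in Theorem 3.1, with $tk$ an integer. If (3.1) holds with $\delta=\delta_{tk}$ and $\gamma=\delta_{2(t-d)k}$, then (1.1) with $\mathcal B=\{0\}$ recovers $x$ exactly.*

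Since $tk>1$, the choice $\gamma=\delta=\delta_{tk}$ is always allowed. Then $R=(2-p)\delta$, and dividing (3.1) by $1+\delta$ gives
$$1-\delta>p\,\delta\,\chi^{\frac2p}\left(\frac{(2-p)\delta}{(t-d)(1+\delta)}\right)^{\frac{2-p}{p}}. \tag{3.2}$$
The left side decreases in $\delta$, while the right side is nondecreasing and vanishes at $0$. Equality thus holds at a unique point $\delta_*=\delta_*(p,t,d,\chi)\in(0,1]$, and we obtain the following.

**Corollary 3.2.** *Let $x,y,p$ be as in Theorem 3.1. If $\delta_{tk}<\delta_*(p,t,d,\chi)$ for some real $t>d$, then (1.1) with $\mathcal B=\{0\}$ recovers $x$ exactly.*

**Remark 3.1.** In [11, Corollary 3.1] this bound is obtained for $d<t\le2d$. For $t\ge2d$, [11, Theorem 3.2] uses a different threshold, defined by equality in (3.1) with $\gamma=s\delta$ and $s=(3t-4d)/t\ge1$. That result also follows from Theorem 3.1. Indeed, $s\delta_{tk}\ge\delta_2$, and the left side of (3.1) with $\gamma=s\delta$ decreases in $\delta$. Corollary 3.2 shows that $s$ can be replaced by $1$.

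Without weights, Corollary 3.2 is optimal for $t\ge4/(2+p)$. This was known for $p=1$ [2] and for $t\le 2$ [4, 16]. The same type of example, which goes back to [6], also covers $t>2$.

**Proposition 3.1.** *Let $\omega=1$, $0<p\le1$, $t\ge4/(2+p)$ and $\eta>0$. For all sufficiently large $k$, there are a matrix $A$ with $\delta_{tk}<\delta_*(p,t,1,1)+\eta$ and a $k$-sparse vector $x$ that does not solve (1.1) with $y=Ax$ and $\mathcal B=\{0\}$.*

The proof is given in Section 4.3.

### 3.2 Noisy or non-sparse signal case

The estimate behind Theorem 3.1 also gives stability under the same condition.

**Theorem 3.2.** *Let $y=Ax+e$ with $x\in\mathbb R^n$ and $\|e\|_2\le\varepsilon$, and let $T$ be the support of a best $k$-term approximation of $x$. Let $0<p\le1$ and $t>d$, and suppose that (3.1) holds for some $\delta\ge\delta_{tk}$ and $\gamma\ge\delta_2$. Then every solution $\hat x$ of (1.1) with $\mathcal B=\{z:\|z\|_2\le\varepsilon\}$ satisfies*
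$$\|\hat x-x\|_2^p\le\frac{1}{1-\kappa\theta}\left[(1+\kappa)\Big(\frac{9\varepsilon}{1-\delta^2}\Big)^p+\frac{2(1+\theta)\|x_{T^c}\|_{p,w}^p}{((t-d)k)^{1-p/2}}\right].$$
*Here $\kappa$ and $C$ are given by (4.1), $\theta=(C/(1-\delta^2))^{p/2}$, and $\kappa\theta<1$.*

The proof is given in Section 4.4. These constants are not those of [11, Theorems 3.3–3.5], and we do not treat the separate RIP bound that [11, Theorem 3.3] states for $t$ close to $d$.

## 4 Proofs of main results

### 4.1 An elementary estimate

Fix $t>d$, $\delta\ge\delta_{tk}$ and $\gamma\ge\delta_2$. Let $\tau=(R-p\gamma)/2$, the nonnegative root of $\tau^2+p\gamma\tau=(1-p)\delta^2$, and put
$$M=\delta^2+\gamma\tau,\qquad \lambda=\frac{\tau+\gamma}{1+\gamma}>0,\qquad C=pM\lambda^{\frac{2-2p}{p}},\qquad \kappa=\chi(t-d)^{\frac p2-1}. \tag{4.1}$$
The equation for $\tau$ says that $\tau(\tau+\gamma)=(1-p)M$. Hence
$$\delta^2+\tau^2+2\tau\gamma=(2-p)M,\qquad 2\tau(1+\gamma)=(2-2p)M/\lambda. \tag{4.2}$$
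Moreover, $R+(2-p)\gamma=2(\tau+\gamma)$ and $2\delta^2-p\gamma^2+\gamma R=2M$. The powers of $2$ in (3.1) cancel, so (3.1) is exactly
$$C\kappa^{2/p}<1-\delta^2. \tag{4.3}$$

**Lemma 4.1.** *Let $h\in\mathbb R^n$ and $|S|\le dk$, and set $Z=((t-d)k)^{\frac12-\frac1p}\|h_{S^c}\|_p$. There is a set $H\supseteq S$ with $|H|\le tk$ such that $a=h_H$ and $b=h_{H^c}$ satisfy $\|b\|_2\le Z$ and*
$$(1-\delta^2)\|a\|_2^2\le CZ^2+2\langle A(a+\tau b),Ah\rangle. \tag{4.4}$$

*Proof.* By homogeneity we may assume that $\|h_{S^c}\|_p^p$ equals $(t-d)k$ or $0$. In both cases $Z^2=\|h_{S^c}\|_p^p$. Let
$$H=S\cup\{i:|h_i|>1\},\qquad J=\operatorname{supp}(b),\qquad \pi_i=|b_i|^p\in(0,1]\quad(i\in J).$$
Then $\|b\|_2^2\le\|b\|_p^p\le Z^2$. Each index of $H\setminus S$ contributes more than $1$ to $\|h_{S^c}\|_p^p$, so
$$|H|+\sum_{i\in J}\pi_i\le|S|+\|h_{S^c}\|_p^p\le tk. \tag{4.5}$$
Thus $\pi$ lies in the polytope $P$ of Lemma 2.2 with $L=\lceil tk\rceil-|H|$.

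For $\xi\in\mathbb R^J$, let $u$ be the vector supported in $J$ with entries $u_i=\xi_ib_i/\pi_i$, and let $q=\sum_{i\in J}\xi_ib_i^2/\pi_i^2$. Both $u$ and $q$ are linear in $\xi$. Define
$$F(\xi)=2\langle a+\tau u,\,G(a+u)\rangle+(1+\delta^2)\|a\|_2^2+(\tau^2+\delta^2)q+2\tau\gamma\big(q-\|u\|_2^2\big). \tag{4.6}$$

*Step 1: $F\ge0$ on $P$.* At a $0/1$ point of $P$ we have $q=\|u\|_2^2$. Also, $a$ and $u$ have disjoint supports of total size at most $\lceil tk\rceil$. Lemma 2.1 therefore gives
$$F(\xi)=2\langle a+\tau u,G(a+u)\rangle+\|a+\tau u\|_2^2+\delta^2\|a+u\|_2^2\ge\big(\|a+\tau u\|_2-\delta\|a+u\|_2\big)^2\ge0 .$$
The homogeneous quadratic part of $F$ is $2\tau(\langle u,Gu\rangle-\gamma\|u\|_2^2)$. It is nonpositive when $\xi$ is $2$-sparse, because $\gamma\ge\delta_2$. So $F$ is concave in every $2$-sparse direction, and Lemma 2.2 shows that $F\ge0$ on $P$.

*Step 2: evaluation at $\pi$.* At $\xi=\pi$ we have $u=b$ and $q=\sum_{i\in J}|b_i|^{2-p}$. Furthermore,
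$$\langle a+\tau b,Gh\rangle=\langle A(a+\tau b),Ah\rangle-\|a\|_2^2-\tau\|b\|_2^2 .$$
By (4.2), the inequality $F(\pi)\ge0$ reads
$$(1-\delta^2)\|a\|_2^2\le2\langle A(a+\tau b),Ah\rangle+M\sum_{i\in J}\Big[(2-p)|b_i|^{2-p}-(2-2p)\frac{b_i^2}{\lambda}\Big].$$
The arithmetic–geometric mean inequality with weights $\frac{2-2p}{2-p}$ and $\frac{p}{2-p}$ gives
$$(2-p)|b_i|^{2-p}\le(2-2p)\frac{b_i^2}{\lambda}+p\lambda^{\frac{2-2p}{p}}|b_i|^p .$$
Hence $M$ times the sum is at most $C\|b\|_p^p\le CZ^2$, which proves (4.4). ∎

### 4.2 Proof of Theorem 3.1

*Proof.* Suppose that $Ah=0$ and $\|x+h\|_{p,w}\le\|x\|_{p,w}$. We must show that $h=0$. Take $S$ from Lemma 2.3 and $a,b,Z$ from Lemma 4.1. Since $x_{T^c}=0$, (2.1) gives
$$Z^p\le\kappa\|h_S\|_2^p\le\kappa\|a\|_2^p .$$
Then (4.4) yields
$$(1-\delta^2)\|a\|_2^2\le CZ^2\le C\kappa^{2/p}\|a\|_2^2 .$$
By (4.3), $a=0$. It follows that $\|b\|_2\le Z=0$, and so $h=0$. ∎

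### 4.3 Proof of Proposition 3.1

*Proof.* Let $\delta=\delta_*(p,t,1,1)$, $\lambda=(2-p)\delta/(1+\delta)$ and $\sigma=(\lambda/(t-1))^{1/p}$. Equality in (3.2) means that
$$1-\delta=p\delta\sigma^{2-p}. \tag{4.7}$$
We have $\sigma\le1$. Otherwise (4.7) would give $\delta<1/(1+p)$, hence $\lambda<(2-p)/(2+p)\le t-1$, and hence $\sigma<1$.

Let $h$ consist of $k$ entries equal to $1$ followed by $N=\lceil k\sigma^{-p}\rceil-1$ entries equal to $\sigma$. Let $A=\sqrt{1+\delta}\,Q$, where the rows of $Q$ form an orthonormal basis of $h^\perp$. For a $\lceil tk\rceil$-sparse unit vector $z$,
$$\|Az\|_2^2=(1+\delta)\Big(1-\frac{\langle z,h\rangle^2}{\|h\|_2^2}\Big),\qquad \frac{\langle z,h\rangle^2}{\|h\|_2^2}\le\frac{k+(\lceil tk\rceil-k)\sigma^2}{k+N\sigma^2}.$$
As $k\to\infty$, the last fraction tends to
$$\frac{1+\lambda\sigma^{2-p}}{1+\sigma^{2-p}}=\frac{2\delta}{1+\delta},$$
where the equality follows from (4.7). Thus $1-\delta-o(1)\le\|Az\|_2^2\le1+\delta$ uniformly in $z$, and $\delta_{tk}<\delta+\eta$ for large $k$.

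Take $x=h_{[k]}$. Then $A(x-h)=Ax$, while $\|x-h\|_p^p=N\sigma^p<k=\|x\|_p^p$. ∎

### 4.4 Proof of Theorem 3.2

*Proof.* Let $h=\hat x-x$, so that $\|Ah\|_2\le2\varepsilon$. Take $S$ from Lemma 2.3 and $a,b,Z$ from Lemma 4.1, and put $X=\|a\|_2$. Condition (4.3) gives $\delta<1$ and $\kappa\theta<1$. The equation for $\tau$ gives $\tau\le\delta$. Since $a+\tau b=(1-\tau)a+\tau h$ and $\|Aa\|_2\le\sqrt2X$, (4.4) implies
$$(1-\delta^2)X^2\le CZ^2+6\varepsilon X+8\varepsilon^2 .$$
Solving this quadratic inequality, we obtain
$$X\le\sqrt{\frac{C}{1-\delta^2}}\,Z+\frac{9\varepsilon}{1-\delta^2}.$$

Set $U=(9\varepsilon/(1-\delta^2))^p$ and $V=2((t-d)k)^{p/2-1}\|x_{T^c}\|_{p,w}^p$. The last inequality and (2.1) give
$$X^p\le\theta Z^p+U,\qquad Z^p\le\kappa X^p+V .$$
Consequently $(1-\kappa\theta)X^p\le U+\theta V$ and $(1-\kappa\theta)Z^p\le\kappa U+V$. Adding these and using $\|h\|_2^p\le(X+Z)^p\le X^p+Z^p$ proves the claim. ∎

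## 5 Conclusion

The uniform RIP condition of [11] follows from the nonnegativity of one quadratic function on a polytope, together with one scalar inequality. The argument needs only $\delta_2$ in place of $\delta_{2(t-d)k}$. It therefore gives the condition $\delta_{tk}<\delta_*(p,t,d,\chi)$ for every $t>d$, along with stability under $\ell_2$-bounded noise. This threshold is optimal, uniformly in $k$, when $\omega=1$ and $t\ge4/(2+p)$. We make no optimality claim for smaller $t$ or for $\omega<1$.
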